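\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Embedding Inequalities\\ for Barron-type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barron space $\cB_s(\Omega)$ and the spectral Barron space $\cF_s(\Omega)$ both consist of functions that two-layer neural networks approximate well in high dimensions. Wu proved that, for positive integers $s$ and $\delta\in(0,1)$,
\[
\delta\|f\|_{\cF_{s-\delta}(\Omega)}\lesssim_s\|f\|_{\cB_s(\Omega)}\lesssim_s\|f\|_{\cF_{s+1}(\Omega)},
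\]
with constants independent of the dimension and of the compact set $\Omega$. We give a short, self-contained proof with explicit constants. The key observation is that a normalized ReLU$^s$ neuron coincides on $\Omega$ with a B-spline neuron, and the Fourier transform of a B-spline is known in closed form. The same spline gives both inequalities. A separate short argument extends them to non-integer $s$, as Wu conjectured.
\end{abstract}

\section{Introduction}
We consider two-layer neural networks
\[
f_m(x)=\frac1m\sum_{j=1}^m a_j\sigma(w_j^Tx+b_j),\qquad a_j,b_j\in\RR,\quad w_j\in\RR^d,
\]
on a compact set $\Omega\subset\RR^d$, with the ReLU$^s$ activation $\sigma(z)=z_+^s$. Here $z_+^s$ equals $z^s$ for $z>0$ and $0$ otherwise. For $s=0$ this is the Heaviside function, and the value given to it at the origin does not affect our results.

Two-layer networks can approximate every continuous function \cite{Cyb89}, but a rate that does not deteriorate with $d$ requires further assumptions on the target. Two such assumptions are in common use. Both measure weights and frequencies by the seminorm
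\[
\|v\|_\Omega=\sup_{x\in\Omega}|v^Tx|.
\]
The first goes back to Barron \cite{Bar93} and asks for an extension whose Fourier transform has a finite moment. As in \cite{Bar93,Wu23}, the transform may be a measure.

\begin{definition}\label{def:F}
For $s\ge0$ and $f:\Omega\to\RR$, set
\[
\|f\|_{\cF_s(\Omega)}=\inf_\mu\int_{\RR^d}(1+\|\xi\|_\Omega)^s\dd|\mu|(\xi),
\]
where $\mu$ ranges over the finite complex measures with $f(x)=\int e^{i\xi^Tx}\dd\mu(\xi)$ for all $x\in\Omega$. The \emph{spectral Barron space} $\cF_s(\Omega)$ consists of the functions of finite norm.
\end{definition}

The second was introduced for $s=1$ by E, Ma and Wu \cite{EMW22}. It asks that the target be an infinitely wide network.

\begin{definition}\label{def:B}
For $s\ge0$ and $f:\Omega\to\RR$, set
\[
\|f\|_{\cB_s(\Omega)}=\inf_\rho\EE_{(a,w,b)\sim\rho}\big[|a|(\|w\|_\Omega+|b|)^s\big],
\]
where $\rho$ ranges over the probability measures on $\RR\times\RR^d\times\RR$ with $f(x)=\EE_\rho[a\sigma(w^Tx+b)]$ for all $x\in\Omega$. The \emph{Barron space} $\cB_s(\Omega)$ consists of the functions of finite norm.
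\end{definition}

\subsection{Our Contribution}
We give a new proof of the main theorem of Wu \cite{Wu23}, which compares these two scales. The constants, unspecified in \cite{Wu23}, come out explicitly.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\RR^d$ be compact, $s$ a positive integer and $\delta\in(0,1)$. Every $f:\Omega\to\RR$ satisfies
\[
\frac{\delta}{3^s\,s!}\,\|f\|_{\cF_{s-\delta}(\Omega)}\le\|f\|_{\cB_s(\Omega)}\le\frac{(3s+6)^{s+1}}{s!}\,\|f\|_{\cF_{s+1}(\Omega)}.
\]
The upper bound also holds for $s=0$.
\end{theorem}

The lower bound is the main contribution of \cite{Wu23}, and the proof given there is the only earlier one we know. It normalizes $\|w\|_\Omega=1$ and multiplies each neuron by a smooth cutoff $\chi$. This produces a family of profiles $\chi(z)\sigma(z+b)$, whose Fourier transforms must be estimated for every $b\in\RR$. The estimate uses the Leibniz rule and repeated integration by parts, with separate cases for large and small bias and for high and low frequency. A further lemma computes the $d$-dimensional Fourier transform of a ridge function.

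We avoid these steps by normalizing $w$ and $b$ together. The neuron then evaluates $\sigma$ only on $[-1,1]$, and \emph{on that interval $\sigma$ is already $s!$ times the cardinal B-spline of degree $s$}. For instance, ReLU agrees on $[-1,1]$ with the hat function supported on $[0,2]$. The B-spline is a convolution power of the indicator of $(0,1]$, so its Fourier transform can be read off. One fixed function thus serves for all neurons, and no cutoff, derivative estimate or case analysis is needed.

The upper bound is older \cite{Bar93,Bre93,KB16,SX20,Xu20} and is quoted without proof in \cite{Wu23}. It is often derived from Taylor's formula, with a separate treatment of the Taylor polynomial; see \cite{HSSB23} and \cite[Remark 2.10]{LZ26}. We obtain it from the same spline, by writing a plane wave as a superposition of its translates. That device is not new: see \cite{HSWA94,SX20} and, for B-splines, \cite[Section 3.1]{Xu20}. The joint normalization of $(w,b)$ is also standard \cite{EMW22,SX23}, and the spline identities are classical \cite{Sch46}. Our contribution is to use the spline as an \emph{extension} of the activation, which makes the lower bound immediate.

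\paragraph*{Tightness.}
Neither index can be improved when $s=1$. Wu \cite{Wu23} shows that $1-|x|$ lies in $\cB_1([-1,1])$ but not in $\cF_1([-1,1])$. By \cite[Proposition 7.4]{CPV20}, the inclusion $\cF_\alpha(\Omega)\subset\cB_1(\Omega)$ forces $\alpha\ge2$ if $\Omega$ has an interior point. We do not use these facts.

\paragraph*{Non-integer exponents.}
Wu conjectured that $s$ need not be an integer. Replacing the spline by Euler's Gamma integral confirms this.

\begin{proposition}\label{pro:real}
Let $\Omega\subset\RR^d$ be compact. For all real $s>0$, all $\delta\in(0,s]$ and all $f:\Omega\to\RR$,
\[
\delta\|f\|_{\cF_{s-\delta}(\Omega)}\lesssim_s\|f\|_{\cB_s(\Omega)}\lesssim_s\|f\|_{\cF_{s+1}(\Omega)}.
\]
\end{proposition}

The condition $\delta\le s$ only ensures that $\cF_{s-\delta}(\Omega)$ is defined. Other embeddings into Barron spaces with non-integer exponent appear in \cite[Theorem 1]{HSSB23}, where the spectral embedding is stated for integers. The proof of Theorem \ref{thm:main} does not depend on Proposition \ref{pro:real}.

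\section{Proofs}
\paragraph*{Notation.}
The relation $X\lesssim_sY$ means $X\le CY$ with $C$ depending on $s$ alone. We compute Fourier transforms only on the real line, where
\[
\hat g(t)=\frac1{2\pi}\int_\RR g(z)e^{-itz}\dd z,\qquad g(z)=\int_\RR\hat g(t)e^{itz}\dd t.
\]
The second formula holds at every point if $g$ is continuous and $g,\hat g\in L^1(\RR)$.

The superpositions in Definitions \ref{def:F} and \ref{def:B} may be indexed by any $\sigma$-finite measure space $(Y,\nu)$. That is, let $c,\xi,w,b$ be measurable functions on $Y$, with $c$ complex-valued. For real-valued $f$ and $\alpha\ge0$,
\begin{align}
f(x)=\int c\,e^{i\xi^Tx}\dd\nu\ \text{ on }\Omega
&\quad\Longrightarrow\quad
\|f\|_{\cF_\alpha(\Omega)}\le\int|c|(1+\|\xi\|_\Omega)^\alpha\dd\nu,\label{eq:F}\\
f(x)=\int c\,\sigma(w^Tx+b)\dd\nu\ \text{ on }\Omega
&\quad\Longrightarrow\quad
\|f\|_{\cB_s(\Omega)}\le\int|c|(\|w\|_\Omega+|b|)^s\dd\nu.\label{eq:B}
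\end{align}
For \eqref{eq:F}, let $\mu$ be the image of $c\nu$ under $\xi$. For \eqref{eq:B}, choose $q>0$ with $\int q\dd\nu=1$ and let $\rho$ be the law of $(q^{-1}\operatorname{Re}c,w,b)$ under $q\nu$. When the integral on the right is finite, the one on the left converges absolutely, so Fubini's theorem allows iterated integrals as well.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
We first recall the cardinal B-spline, scaled by $s!$.

\begin{lemma}\label{lem:spline}
For an integer $s\ge0$, let
\begin{equation}\label{eq:N}
N(z)=\sum_{k=0}^{s+1}(-1)^k\binom{s+1}{k}\sigma(z-k).
\end{equation}
Then $N=\sigma$ on $(-\infty,1]$, $N=0$ outside $[0,s+1]$, and
$\displaystyle|\hat N(t)|=\frac{s!}{2\pi}\Big|\frac{\sin(t/2)}{t/2}\Big|^{s+1}$.
\end{lemma}

\begin{proof}
For $z\le1$, the terms with $k\ge1$ vanish. Next, put $\Delta g(z)=g(z)-g(z-1)$ and $p_j(z)=z_+^j/j!$. Then $\mathbf 1_{(0,1]}=\Delta p_0$ and $\mathbf 1_{(0,1]}*p_j=\Delta p_{j+1}$. Since $\Delta$ commutes with convolution, the convolution of $s+1$ copies of $\mathbf 1_{(0,1]}$ is $\Delta^{s+1}p_s=N/s!$. This gives the support and the Fourier transform.
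\end{proof}

\paragraph*{The lower bound.}
Let $s\ge1$. Since $\big|\frac{\sin(t/2)}{t/2}\big|\le\min\big(1,\frac2{|t|}\big)\le\frac3{1+|t|}$, we have
\begin{equation}\label{eq:moment}
\int_\RR(1+|t|)^{s-\delta}|\hat N(t)|\dd t
\le\frac{3^{s+1}s!}{2\pi}\int_\RR\frac{\mathrm{d}t}{(1+|t|)^{1+\delta}}
=\frac{3^{s+1}s!}{\pi\delta}\le\frac{3^s\,s!}{\delta}.
\end{equation}
Suppose that $f(x)=\EE_\rho[a\sigma(w^Tx+b)]$ on $\Omega$ and $\EE_\rho[|a|r^s]<\infty$, where $r=\|w\|_\Omega+|b|$. Neurons with $r=0$ vanish on $\Omega$, so we integrate over $\{r>0\}$ only. For $x\in\Omega$, the number $(w^Tx+b)/r$ lies in $[-1,1]$, where $\sigma=N$. By homogeneity of $\sigma$ and Fourier inversion,
\[
f(x)=\EE_\rho\Big[ar^sN\Big(\frac{w^Tx+b}{r}\Big)\Big]
=\EE_\rho\int_\RR ar^s\hat N(t)\,e^{itb/r}\,e^{i(tw/r)^Tx}\dd t.
\]
Since $\|tw/r\|_\Omega\le|t|$, \eqref{eq:F} and \eqref{eq:moment} give
\[
\|f\|_{\cF_{s-\delta}(\Omega)}\le\frac{3^s\,s!}{\delta}\,\EE_\rho[|a|r^s].
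\]
Taking the infimum over $\rho$ proves the lower bound.

\paragraph*{The upper bound.}
Let $s\ge0$. The substitution $u=z+b$ shows that
\[
\int_\RR N(z+b)e^{-ib}\dd b=2\pi\hat N(1)\,e^{iz}.
\]
If $z=\xi^Tx$ with $x\in\Omega$, the integrand vanishes for $b$ outside $I_\xi=[-\|\xi\|_\Omega,\ \|\xi\|_\Omega+s+1]$. Hence, if $f(x)=\int e^{i\xi^Tx}\dd\mu(\xi)$ on $\Omega$, then
\[
f(x)=\frac1{2\pi\hat N(1)}\int_{\RR^d}\int_{I_\xi}e^{-ib}N(\xi^Tx+b)\dd b\dd\mu(\xi),\qquad x\in\Omega.
\]
The interval $I_\xi$ has length $L_\xi=2\|\xi\|_\Omega+s+1$. By \eqref{eq:N}, $N(\xi^Tx+b)$ is a combination of neurons $\sigma(\xi^Tx+b-k)$ with $\|\xi\|_\Omega+|b-k|\le L_\xi$, and the absolute values of the coefficients sum to $2^{s+1}$. So \eqref{eq:B} gives
\[
\|f\|_{\cB_s(\Omega)}\le\frac{2^{s+1}}{2\pi|\hat N(1)|}\int L_\xi^{s+1}\dd|\mu|(\xi)
=\frac1{s!}\int\Big(\frac{L_\xi}{\sin(1/2)}\Big)^{s+1}\dd|\mu|(\xi).
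\]
Now use $\sin(1/2)>1/3$ and $L_\xi\le(s+2)(1+\|\xi\|_\Omega)$, and take the infimum over $\mu$.\qed

\subsection{Proof of Proposition \ref{pro:real}}
\begin{proof}
Both bounds come from Euler's integral
\begin{equation}\label{eq:euler}
\int_\RR\sigma(v)e^{-pv}\dd v=\Gamma(s+1)\,p^{-s-1},\qquad\operatorname{Re}p>0,
\end{equation}
with the principal branch of the power. Fix $\varphi\in C_c^\infty(\RR)$ with $\varphi(z)=e^z$ on $[-1,1]$. Since $\hat\varphi$ is a Schwartz function, $K_s=\int(1+|u|)^{s+1}|\hat\varphi(u)|\dd u$ is finite.

For the lower bound, let $g(z)=\sigma(z)e^{-z}$ and $M=\varphi g$. Then $M$ is continuous, compactly supported and equal to $\sigma$ on $[-1,1]$. Taking $p=1+it$ in \eqref{eq:euler} gives $|\hat g(t)|\lesssim_s(1+|t|)^{-s-1}$. From $\hat M=\hat\varphi*\hat g$ and $1+|t+u|\le(1+|t|)(1+|u|)$ we obtain
\[
\int_\RR(1+|t|)^{s-\delta}|\hat M(t)|\dd t\le K_s\int_\RR(1+|t|)^{s-\delta}|\hat g(t)|\dd t\lesssim_s\frac1\delta.
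\]
With this estimate in place of \eqref{eq:moment}, and $M$ in place of $N$, the proof of the lower bound in Section \ref{sec:main} applies unchanged.

For the upper bound, let $\xi\in\RR^d$ and $x\in\Omega$. Put $\lambda=1+\|\xi\|_\Omega$, $z=\xi^Tx/\lambda\in[-1,1]$ and $p_u=1+i(\lambda-u)$. Then
\begin{equation}\label{eq:wave}
\begin{aligned}
e^{i\xi^Tx}&=\varphi(-z)\,e^{(1+i\lambda)z}=\int_\RR\hat\varphi(u)\,e^{p_uz}\dd u\\
&=\frac1{\Gamma(s+1)}\int_\RR\int_{-1}^\infty\hat\varphi(u)\,p_u^{s+1}e^{-p_ub}\,\sigma\big((\xi/\lambda)^Tx+b\big)\dd b\dd u.
\end{aligned}
\end{equation}
The last step is \eqref{eq:euler} with $v=z+b$, together with the fact that $\sigma(z+b)=0$ for $b<-1$. We have $\|\xi/\lambda\|_\Omega\le1$, $|e^{-p_ub}|=e^{-b}$ and $|p_u|\le2\lambda(1+|u|)$. If $f(x)=\int e^{i\xi^Tx}\dd\mu(\xi)$ on $\Omega$, integrating \eqref{eq:wave} against $\mu$ and applying \eqref{eq:B} therefore gives
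\[
\|f\|_{\cB_s(\Omega)}\le\frac{2^{s+1}K_s}{\Gamma(s+1)}\Big(\int_{-1}^\infty(1+|b|)^se^{-b}\dd b\Big)\int_{\RR^d}(1+\|\xi\|_\Omega)^{s+1}\dd|\mu|(\xi).
\]
Take the infimum over $\mu$.
\end{proof}

\section{Concluding Remark}
Both halves of Theorem \ref{thm:main} are properties of one spline. It agrees with the activation on $[-1,1]$, so a neuron is a superposition of plane waves. It is compactly supported and is a finite sum of neurons, so a plane wave is a superposition of neurons. Each statement concerns a single real variable, which explains why the constants involve neither $d$ nor $\Omega$. We have not tried to optimize their dependence on $s$.

\begin{thebibliography}{HSWA94}
\bibitem[Bar93]{Bar93}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem[Bre93]{Bre93}
L.~Breiman. Hinging hyperplanes for regression, classification, and function approximation. \emph{IEEE Trans. Inform. Theory}, 39:999--1013, 1993.

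\bibitem[CPV20]{CPV20}
A.~Caragea, P.~Petersen, and F.~Voigtlaender. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. arXiv:2011.09363.

\bibitem[Cyb89]{Cyb89}
G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem[EMW22]{EMW22}
W.~E, C.~Ma, and L.~Wu. The Barron space and the flow-induced function spaces for neural network models. \emph{Constr. Approx.}, 55:369--406, 2022.

\bibitem[HSSB23]{HSSB23}
T.~J. Heeringa, L.~Spek, F.~Schwenninger, and C.~Brune. Embeddings between Barron spaces with higher order activation functions. arXiv:2305.15839.

\bibitem[HSWA94]{HSWA94}
K.~Hornik, M.~Stinchcombe, H.~White, and P.~Auer. Degree of approximation results for feedforward networks approximating unknown mappings and their derivatives. \emph{Neural Comput.}, 6:1262--1275, 1994.

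\bibitem[KB16]{KB16}
J.~M. Klusowski and A.~R. Barron. Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434.

\bibitem[LZ26]{LZ26}
S.~Lu and L.~Zhang. On generalized Barron spaces for shallow neural networks. arXiv:2608.06843.

\bibitem[Sch46]{Sch46}
I.~J. Schoenberg. Contributions to the problem of approximation of equidistant data by analytic functions, Part A. \emph{Quart. Appl. Math.}, 4:45--99, 1946.

\bibitem[SX20]{SX20}
J.~W. Siegel and J.~Xu. Approximation rates for neural networks with general activation functions. \emph{Neural Networks}, 128:313--321, 2020.

\bibitem[SX23]{SX23}
J.~W. Siegel and J.~Xu. Characterization of the variation spaces corresponding to shallow neural networks. \emph{Constr. Approx.}, 57:1109--1132, 2023. arXiv:2106.15002.

\bibitem[Wu23]{Wu23}
L.~Wu. Embedding inequalities for Barron-type spaces. \emph{J. Mach. Learn.}, 2:259--270, 2023. arXiv:2305.19082.

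\bibitem[Xu20]{Xu20}
J.~Xu. The finite neuron method and convergence analysis. \emph{Commun. Comput. Phys.}, 28:1707--1745, 2020. arXiv:2010.01458.
\end{thebibliography}

\end{document}
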